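# Which Saddle Points Can Attract the Mixed Newton Method with Variable Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

With a fixed regularizing matrix, the Mixed Newton Method for sums of squared moduli of holomorphic functions is attracted by non-degenerate minima and repelled by non-degenerate saddle points. We determine how much of this survives when the matrix changes from step to step. Every non-degenerate saddle point of Morse index at least two becomes attracting under a suitable periodic sequence of positive definite regularizers. No such point of index one does, under any prescribed sequence from a compact set of positive definite matrices. We also find the exact lower bound on the regularizers that prevents this stabilization. Finally, we show that adaptive Levenberg–Marquardt control with unit step removes the protection of index one. For every update factor and every sufficiently small initial damping, there is an open set of problems in three variables on which the method converges to an index-one saddle from an open set of initial points.

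## 1 Introduction

This paper concerns the behavior of the regularized mixed Newton method (RMNM) near saddle points. The mixed Newton method is due to Bakhurin et al. [1], and its regularized form was analyzed by Yudin et al. [2]. We first recall the method and their result.

The objective has the form
$$f(z)=\sum_{j=0}^{m-1}|g_j(z)|^2,\qquad z\in\mathbb C^n,$$
with holomorphic $g_j$. In terms of Wirtinger derivatives, the iteration is $z^{k+1}=T_{P_k}(z^k)$, where
$$T_P(z)=z-\left(\frac{\partial^2f(z)}{\partial\bar z\,\partial z}+P\right)^{-1}\frac{\partial f(z)}{\partial\bar z}\tag{1}$$
and the regularizers $P_k$ are Hermitian positive definite. A critical point is *non-degenerate* if the real Hessian $H_{\mathbb R}$ of $f$ is invertible there. Its *index* is the number of negative eigenvalues of $H_{\mathbb R}$.

**Theorem 1** ([2, Theorem 2], non-degenerate case). *Let $P_k=P\succ0$ be constant. Then a non-degenerate minimum is strictly stable for the RMNM, and a non-degenerate saddle point has a repulsive direction.*

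In practice the regularizer is not constant. The neural networks in [2] are trained with variable regularization, including a Levenberg–Marquardt rule called LM-MNM, and repulsion from saddle points is given there as an advantage of the proposed methods. We ask how far Theorem 1 extends to this setting.

For regularizers prescribed in advance and taken from a compact set, Theorem 2 gives a complete answer at non-degenerate critical points. **Such a point can be made attracting if and only if its index is not one.** If we require $P_k\succ\tau I$ with $\tau\ge0$, a saddle can be made attracting exactly when its index is at least two and $\tau<-\lambda_{\min}(H_{\mathbb R})/4$. The result applies in particular to the saddles that [2] creates on purpose, by complexification, in order to escape real local minima.

Our second topic is the LM-MNM rule itself, with unit step. Theorem 3 gives an open set of problems with quadratic $g_j$ on $\mathbb C^3$ for which this rule converges to a saddle of index one from an open set of initial points. By Theorem 2, no prescribed sequence can reproduce this behavior near the saddle.

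Almost sure avoidance of saddles is known for many autonomous methods [3], for gradient and proximal methods with prescribed variable steps [4, 5], and for a modified backtracking rule with generic initial step [6]. The closest work is that of Muşat and Boumal [5]. Their theorem needs an invariant splitting common to all the linearized steps, which the maps $T_P$ generally lack. They justify this hypothesis with two abstract unstable matrices that have a vanishing product [5, Remark 2.7]. We decide, for every non-degenerate saddle, whether such a product occurs among the steps of the RMNM, and we prove local avoidance in the other cases without a common splitting. The open basins of saddles in [7] and [6, Remark 6] come from an exceptional step size, whereas ours persist under perturbation.

Three ideas in the background are classical: stabilization by periodic gains [8], confinement of an unstable mode by finitely-valued feedback [9], and invariant cones defined by quadratic forms [10]. The proofs below do not use results from these papers.

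## 2 Mixed Newton method with prescribed regularization

Fix a non-degenerate critical point $\hat z$ and a Hermitian matrix $P_*\succeq0$. A *schedule above $P_*$* is a sequence $(P_k)$, independent of the initial point, that lies in a compact subset of $\{P:P\succ P_*\}$. We call $\hat z$ *attracting* if it is asymptotically stable, that is, all iterations started close enough to $\hat z$ stay close and converge to it.

As in [2], put $B=\sum_j\overline{g_j'}(g_j')^\top\succeq0$ and $A=\sum_jg_j\overline{g_j''}=A^\top$, evaluated at $\hat z$. Regard $\mathbb C^n$ as a real space with inner product $\langle u,v\rangle=\operatorname{Re}u^*v$, and define
$$H\delta=B\delta+A\bar\delta,\qquad a(\delta)=\delta^*A\bar\delta,\qquad Q(\delta)=\langle\delta,H\delta\rangle=\delta^*B\delta+\operatorname{Re}a(\delta).$$
The operator $H$ is real-linear and self-adjoint. Taylor expansion gives
$$f(\hat z+\delta)=f(\hat z)+Q(\delta)+O(\|\delta\|^3),\qquad \frac{\partial f}{\partial\bar z}(\hat z+\delta)=H\delta+O(\|\delta\|^2).$$
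Thus $H$ represents $H_{\mathbb R}/2$ and is invertible. Since $a(c\delta)=\bar c^{\,2}a(\delta)$ for $c\in\mathbb C$, we have
$$Q(\delta)+Q(i\delta)=2\delta^*B\delta.\tag{2}$$
The derivative of $T_P$ at $\hat z$ is
$$L_P\delta=\delta-(B+P)^{-1}H\delta=(B+P)^{-1}(P\delta-A\bar\delta).\tag{3}$$
With $d=(B+P)^{-1}H\delta$, identity (2) yields
$$Q(\delta)-Q(L_P\delta)=2d^*(B+P)d-Q(d)=Q(id)+2d^*Pd.\tag{4}$$

**Minima.** If $Q$ is positive definite, (4) shows that every $L_P$ is a strict contraction in the norm $\sqrt Q$. The contraction is uniform on compact sets of regularizers. Hence a minimum is attracting for every schedule.

**Saddles that remain repelling.** Let $\hat z$ be a saddle. Suppose that its index is one, or that
$$Q(\delta)+2\delta^*P_*\delta\ge0\quad\text{for all }\delta.\tag{5}$$
We claim that, for every $P\succ P_*$,
$$\delta\ne0,\quad Q(\delta)\le0\quad\Longrightarrow\quad Q(L_P\delta)<Q(\delta).\tag{6}$$
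Under (5), this follows at once from (4).

Suppose instead that the index is one. The operator $L_P$ is self-adjoint for the inner product $\langle\cdot,(B+P)\,\cdot\rangle$. In an orthonormal eigenbasis with eigenvalues $k_1\ge\dots\ge k_{2n}$ we have $Q(\delta)=\sum_j(1-k_j)\delta_j^2$, so $k_1>1>k_2$. Let $u$ be a unit eigenvector for $k_{2n}$. Then $iu$ is also a unit vector, and (2) gives
$$(1-k_{2n})+(1-k_1)\le Q(u)+Q(iu)=2u^*Bu<2.$$
Hence $k_{2n}>-k_1$. We can therefore choose $\rho>1$ with $k_j^2<\rho<k_1^2$ for all $j\ge2$. For $\delta\neq0$,
$$Q(L_P\delta)-\rho Q(\delta)=\sum_j(1-k_j)(k_j^2-\rho)\delta_j^2<0,$$
which proves (6).

Now fix a schedule. Uniformly in $k$, as $z,z'\to\hat z$,
$$T_{P_k}(z)-T_{P_k}(z')=L_{P_k}(z-z')+o(\|z-z'\|).\tag{7}$$
By (6), (7) and compactness, there are $c>0$ and a closed ball $V$ around $\hat z$ with the following property. If two orbits stay in $V$ and their difference satisfies $Q(\delta_k)\le0$, then
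$$Q(\delta_{k+1})\le Q(\delta_k)-c\|\delta_k\|^2.$$
Since $\|\delta\|^2\ge|Q(\delta)|/\|H\|$, the inequality $Q(\delta_0)<0$ would force $Q(\delta_k)\to-\infty$, which is impossible in $V$. The closed set of initial points whose orbits stay in $V$ thus meets each line parallel to a fixed negative direction of $Q$ at most once. By Fubini's theorem, it has measure zero.

**The remaining saddles.** From now on assume that the index is at least two and that (5) fails. Let $\mathcal S$ be the set of all finite products of operators $L_P$ with $P\succ P_*$, including the empty product. We shall prove that $0\in\mathcal S$. The plan is to steer a given vector onto a hyperplane, amplify it there in a direction of positive curvature, and then annihilate it in a single step.

Note first that $\operatorname{rank}A\ge2$. Otherwise $a(u)=(u^*q)^2$ for some $q$. Then $Q\ge0$ on the subspace $\operatorname{Im}u^*q=0$, and the index is at most one.

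*Step 1: moves along a complex line.* Let
$$\mathcal N=\{u:\ Q(u)<0,\ a(u)\in\mathbb R\}.$$
If $Q(u)<0$, then $\operatorname{Re}a(u)<0$, so $a(u)=-|a(u)|e^{2i\varphi}$ with a unique $|\varphi|<\pi/4$. The map $u\mapsto e^{i\varphi}u$ is a continuous retraction of $\{Q<0\}$ onto $\mathcal N$. It preserves Hermitian forms and does not increase $Q$. Since (5) fails, we can therefore fix $x\in\mathcal N$ and $P'\succ P_*$ such that
$$Q(x)+2x^*P'x<0.\tag{8}$$

For $u\ne0$, let $\Pi_u$ be the Hermitian orthogonal projector with kernel $\mathbb Cu$, and put $w=u^*(B+P')u$. Block inversion gives $(B+P'+r\Pi_u)^{-1}\to uu^*/w$ as $r\to\infty$, locally uniformly in $u$. Hence the operator
$$R_u\delta:=\lim_{r\to\infty}L_{P'+r\Pi_u}\delta=\delta-\frac{u^*H\delta}{w}\,u\tag{9}$$
belongs to the closure of $\mathcal S$.

For $u\in\mathcal N$ we have $Q(u)<0<Q(iu)$ by (2). For real $\xi,\eta$ we also have $u^*H(\xi u+\eta\,iu)=\xi Q(u)+i\eta Q(iu)$. Every vector therefore decomposes as
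$$\delta=\delta_\perp+\xi u+\eta\,iu,\qquad u^*H\delta_\perp=0,\quad \xi=\frac{\operatorname{Re}u^*H\delta}{Q(u)},\quad \eta=\frac{\operatorname{Im}u^*H\delta}{Q(iu)}.$$
In these coordinates
$$R_u^N\delta=\delta_\perp+\rho_+^N\xi\,u+\rho_-^N\eta\,iu,\qquad \rho_+=1-\frac{Q(u)}w,\quad \rho_-=1-\frac{Q(iu)}w.\tag{10}$$
Here $\rho_+>1>\rho_-$. Identity (2) gives $\rho_++\rho_->0$, so $|\rho_-|<\rho_+$. It also shows that $\rho_-<-1$ whenever $u$ satisfies (8) in place of $x$.

*Step 2: for every $\delta$ there is $L\in\mathcal S$ with $\langle x,HL\delta\rangle=0$.* The set $\mathcal S\delta$ is connected, because $L_{P+rI}$ tends to the identity as $r\to\infty$. If the claim fails, then $\langle x,H\,\cdot\rangle$ has constant sign on this set. Replacing $\delta$ by $-\delta$ if necessary, we may take the sign to be negative.

Let $C$ be the closure of $\mathbb R_{>0}\,\mathcal S\delta$. This cone is invariant under all $R_u$. It does not contain $-x$, since $\langle x,H(-x)\rangle>0$.

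Suppose that $u\in\mathcal N$ and $\delta'\in C$ satisfy $\langle u,H\delta'\rangle<0$. By (10), the vectors $\rho_+^{-N}R_u^N\delta'$ converge to a positive multiple of $u$, so $u\in C$. Taking $\delta'=\delta$ shows that $x\in C$. Taking $\delta'\in C\cap\mathcal N$ and $u$ near $\delta'$ shows that $C\cap\mathcal N$ is open in $\mathcal N$. It is also closed in $\mathcal N$.

Since the index is at least two, $x$ lies in a real plane on which $Q$ is negative definite. A half-circle in this plane joins $x$ to $-x$, and its retraction joins them in $\mathcal N$. Hence $-x\in C$, a contradiction.

*Step 3: if $\langle x,H\delta\rangle=0$, there is $L\in\mathcal S$ with $L\delta=0$.* We may assume $p=H\delta\ne0$. The function
$$\Phi(u)=\frac{(u^*p)^2}{a(u)}$$
is antiholomorphic near $x$ and invariant under complex scaling of $u$. It is not constant, because $\operatorname{rank}A\ge2$. Also $\Phi(x)\ge0$, since $x^*p$ is imaginary and $a(x)<0$.

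Restrict $\Phi$ to a small complex disc through $x$ on which it is not constant and on which (8) holds. By the open mapping theorem, the image contains a regular value $s>0$. A local inverse gives a path $u(t)$, $|t|\le1$, with
$$\Phi(u(t))=se^{i\theta t}$$
for some $\theta\in(0,1)$. After retraction, this path lies in $\mathcal N$ and still satisfies (8).

Along the path, $u^*p=\pm i\sqrt{s|a(u)|}\,e^{i\theta t/2}$ with a constant sign. Thus the coordinate $\eta(t)$ of $\delta$ never vanishes, while $\xi(-1)$ and $\xi(1)$ have opposite signs. Replacing $u$ by $-u$ if necessary, assume $\eta>0$. Put $v=iu$ and, for even $N$,
$$c_N(t)=\rho_-^N\eta-i\rho_+^N\xi.$$
Then $R_u^N\delta=\delta_\perp+c_Nv$. Because $\rho_-<-1$, we have $\operatorname{Re}c_N\to+\infty$ uniformly in $t$. Because $\rho_+>|\rho_-|$, the argument of $c_N$ tends to $\pi/2$ at one end of the path and to $-\pi/2$ at the other.

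By (9), we can choose $r_N$ so large that
$$y_N(t)=\big(L_{P'+r_N\Pi_{u(t)}}\big)^N\delta\ \in\ \mathcal S\delta$$
is within distance 1 of $R_{u(t)}^N\delta$ for all $t$. Then, uniformly in $t$,
$$y_N=c_N\,(v+o(1)),\qquad a(y_N)=\bar c_N^{\,2}\,(a(v)+o(1)).$$
By (8), $a(v)=-a(u)>v^*(B+2P')v>v^*P_*v$. For large $N$, the function $a(y_N(t))$ therefore has a continuous argument $-2\arg c_N(t)+o(1)$, and this argument changes sign along the path. At one of its zeros, the vector $y=y_N(t)$ has $a(y)$ real and positive, and
$$a(y)-y^*P_*y=|c_N|^2\big(a(v)-v^*P_*v+o(1)\big)>0.$$

Put $q=A\bar y-P_*y$, so that $y^*q>0$. The matrix
$$P=P_*+\frac{qq^*}{y^*q}+\Pi_y$$
satisfies $P\succ P_*$ and $Py=A\bar y$. By (3), $L_Py=0$, which completes this step.

*Step 4: reduction of rank.* By Steps 2 and 3, every vector is annihilated by some element of $\mathcal S$. If $L\in\mathcal S$ is non-zero, choose $L'\in\mathcal S$ annihilating a non-zero vector in the image of $L$. Then $L'L$ has smaller real rank than $L$. After at most $2n$ rounds we reach a product equal to zero.

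Repeat the regularizers of this product periodically. The map over one period is smooth, fixes $\hat z$, and has zero derivative there. Under a small uniform perturbation of the $g_j$ near $\hat z$, the saddle persists by the implicit function theorem, and this derivative keeps norm below one.

We have proved the following classification.

**Theorem 2.** *Let $\hat z$ be a non-degenerate critical point of $f$, and let $P_*\succeq0$.*

1. *If $\hat z$ is a minimum, it is attracting for every schedule above $P_*$.*
2. *Let $\hat z$ be a saddle that has index one or satisfies (5). For every schedule above $P_*$, there is a neighborhood of $\hat z$ which the iterates leave from almost every initial point in it.*
3. *For every other saddle, there is a periodic schedule above $P_*$ for which $\hat z$ is attracting, with quadratic convergence from one period to the next. The same schedule makes the corresponding saddle of every sufficiently close problem attracting.*

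For $P_*=0$, condition (5) fails at every saddle, so only the index matters. For $P_*=\tau I$, condition (5) reads $H_{\mathbb R}+4\tau I\succeq0$.

## 3 Mixed Newton method with adaptive regularization

We turn to LM-MNM [2, Algorithm 1] with step size $\mu=1$, run without a stopping criterion. It has an update factor $\alpha>1$ and a current damping $\lambda>0$. A trial step is (1) with
$$P=\lambda\left\|\frac{\partial^2f(z)}{\partial\bar z\,\partial z}\right\|_{\max}I,$$
where $\|\cdot\|_{\max}$ is the largest modulus of an entry. If the first trial decreases $f$, it is accepted and $\lambda$ is divided by $\alpha$. Otherwise $\lambda$ is multiplied by $\alpha$ until a trial decreases $f$. That trial is accepted, and its $\lambda$ is kept.

We construct a saddle at which the acceptance test detects the growth of the unstable coordinate. Once this coordinate is large enough, a less damped step is accepted, and this step pushes it back.

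**The problem.** Fix $\alpha>1$ and put $\beta=1-1/\alpha$. For small $\varepsilon>0$ and a parameter $t\in[-2,2]$, let
$$D=\begin{pmatrix}1&3-i&1+i\\3+i&13&0\\1-i&0&13\end{pmatrix}\succ0,\qquad S=\operatorname{diag}\left(1+\varepsilon t,\ \tfrac13,\ \tfrac23\right),$$
$$f=\left|1-\tfrac12z^\top Sz\right|^2+\left\|(I-\varepsilon D)^{1/2}z\right\|^2.\tag{11}$$
This objective has one quadratic and three linear functions $g_j$. The origin is critical, with $B=I-\varepsilon D$ and $A=-S$.

We run LM-MNM in the variable $D^{1/2}z$ and analyze it in the variable $z$. A regularizer $\tau I$ in the former becomes $\tau D$ in the latter. The initial damping is
$$\lambda_0=\frac{\varepsilon}{\alpha\|D^{-1}-\varepsilon I\|_{\max}},$$
which takes every sufficiently small positive value as $\varepsilon$ varies. We call $\alpha\lambda_0$, $\lambda_0$ and $\lambda_0/\alpha$ the *high*, *middle* and *low* levels. At the origin they give the regularizers $\varepsilon D$, $\varepsilon D/\alpha$ and $\varepsilon D/\alpha^2$. Denote the corresponding operators (3) by $L_h=I-H$, $L_m$ and $L_l$.

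**Expansions.** The Appendix chooses $t=t(\varepsilon)$ and proves formulas (12)–(15) below. All constants may depend on $\alpha$.

The operator $L_h$ has an orthonormal real eigenbasis $u_x,u_y,u_1,\dots,u_4$ with eigenvalues
$$k_x=1+\frac{2\varepsilon}\alpha+O(\varepsilon^2),\qquad k_y=-1+2\beta\varepsilon+O(\varepsilon^2),\qquad k_j=\kappa_j+O(\varepsilon),\tag{12}$$
where $(\kappa_j)=(\frac13,-\frac13,\frac23,-\frac23)$. In particular, the origin is a non-degenerate saddle of index one.

With suitable constants $\omega_j\ne0$, introduce coordinates $(y,X,U)$ by
$$\delta=y\Big(u_y+\frac{\beta\varepsilon^2}5Xu_x+\varepsilon\sum_{j=1}^4\omega_jU_ju_j\Big),\qquad y\neq0.$$
There are constants $c_0,\dots,c_4>0$ such that, uniformly for bounded $(X,U)$,
$$\frac{Q(\delta)-Q(L_l\delta)}{y^2}=-\frac{8\beta}\alpha\varepsilon+O(\varepsilon^2),\tag{13}$$
$$\frac{Q(\delta)-Q(L_m\delta)}{y^2}=\varepsilon^2\sum_{j=1}^4c_jU_j(U_j-2)+c_0\varepsilon^5(X-2)+O(\varepsilon^3\|U\|+\varepsilon^6).\tag{14}$$
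The operator $L_m$ acts by
$$y'=-(1+O(\varepsilon))y,\qquad X'=3-X+O(\varepsilon+\|U\|),\qquad U_j'=1+\kappa_j+O(\varepsilon+\|U\|).\tag{15}$$

**The linearized algorithm.** For the moment, replace the trial maps by $L_h,L_m,L_l$ and replace $f$ by $Q$. A high trial is always accepted, since
$$Q(\delta)-Q(L_h\delta)=\langle H\delta,(I+L_h)H\delta\rangle>0$$
by (12). For bounded $(X,U)$ and small $\varepsilon$, a low trial is always rejected, by (13).

If the current damping is low or middle, the algorithm therefore reaches the middle trial. There are two outcomes:

- The trial is accepted. Then $L_m$ is applied, and the damping is again low or middle.
- The trial is rejected. Then $L_h$ is applied twice, once as a retry and once as a first trial, and the damping returns to the middle level.

By (12), $L_h^2$ multiplies $X$ by $1+4\varepsilon+O(\varepsilon^2)$ and multiplies each $U_j$ by a number in $(0,\frac12)$.

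Start from a point with $(X,U)$ in the box
$$\mathcal K=\left[\tfrac12,\tfrac32\right]\times\left[\tfrac14,\tfrac74\right]^4,$$
and consider its images under $L_h^{2N}$. Let $N_1$ and $N_2$ be the first values of $N$ for which $X\ge\frac74$ and $X\ge\frac94$, respectively. Then $N_1\ge c/\varepsilon$ for a constant $c>0$. For small $\varepsilon$, the following statements hold uniformly on $\mathcal K$.

(i) *For $N<N_1$, the middle trial strictly increases $Q$.* Indeed, $0<U_j\le\frac74$, so the first term in (14) is at most $-\frac14\varepsilon^2\sum_jc_jU_j$. It absorbs the error $O(\varepsilon^3\|U\|)$. The remaining terms have a negative sum because $X<\frac74$.

(ii) *For $N=N_2$, the middle trial strictly decreases $Q$.* Here $\|U\|=O(2^{-c/\varepsilon})$ and $X\ge\frac94$, so (14) is positive.

(iii) *For every $N_1\le N\le N_2$, the map $L_mL_h^{2N}$ takes the starting point into the interior of $\mathcal K$ and strictly decreases $|y|$.* Again $U$ is exponentially small. By (15), the new coordinates satisfy $X\in[\frac34-o(1),\frac54+o(1)]$ and $U_j=1+\kappa_j+o(1)$. The factor on $|y|$ is
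$$|k_y|^{2N}(1+O(\varepsilon))\le e^{-4\beta c}+o(1)<1.$$

By (i) and (ii), the first accepted middle trial occurs at some $N\in[N_1,N_2]$. By (iii), the algorithm then returns to $\mathcal K$ with smaller $|y|$ and with low or middle damping.

**The nonlinear algorithm.** Now fix a sufficiently small $\varepsilon$. Allow small perturbations of $\alpha$, of $\lambda_0$, and of the coefficients of the four $g_j$ as polynomials of degree at most two. The saddle $\hat z$ persists and moves continuously. For each of the three trial maps $T$, the rescaled quantities
$$\frac{T(\hat z+y\delta)-\hat z}{y},\qquad \frac{f(\hat z+y\delta)-f(\hat z)}{y^2}$$
extend continuously to $y=0$, jointly in $\delta$ and the parameters. At $y=0$ and the unperturbed parameters, they equal the linear map and the quadratic form used above.

At each point of $\mathcal K$, statements (i)–(iii) and the outcomes of the low and high trials up to $N_2$ form a finite list of strict inequalities. With the same $N_1,N_2$, they persist for nearby points, nearby parameters and small $y$. Cover $\mathcal K$ by finitely many such neighborhoods.

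This gives $y_0>0$, $q<1$ and a neighborhood of the parameters with the following property. Every run with $0<|y|<y_0$, $(X,U)\in\mathcal K$ and low or middle damping returns to such a state in a bounded number of steps, with $|y|$ multiplied by at most $q$. Between returns, its distance from $\hat z$ is $O(|y|)$. This proves the next theorem.

**Theorem 3.** *Let $\alpha>1$, and let $\lambda_0>0$ be sufficiently small. There is a non-empty open set of quadruples $(g_0,\dots,g_3)$ of polynomials of degree at most two on $\mathbb C^3$ with the following property. The function $f$ has a non-degenerate saddle of index one, and LM-MNM with unit step, update factor $\alpha$ and initial damping $\lambda_0$ converges to it R-linearly from a non-empty open set of initial points. The conclusion persists under small changes of $\alpha$ and $\lambda_0$.*

**Remark.** For almost every one of these initial points close enough to the saddle, the sequence of accepted dampings is not eventually periodic. Indeed, (7) holds for the trial maps, because their regularizers are Lipschitz in $z$ and the gradient vanishes at $\hat z$. The proof of part 2 of Theorem 2 then shows that each particular sequence is followed only from a null set. There are only countably many eventually periodic sequences of the two accepted levels.

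## 4 Examples

We first apply Theorem 2 to the minimization of real analytic functions. We then show that its third case can occur with scalar regularizers alone.

**Example 1.** To minimize a non-negative real analytic function $F$, the authors of [2] use the objective
$$f(z)=|F(z)|^2+2\gamma^2\sum_{l=1}^n\cosh(2\operatorname{Im}z_l).$$
At a real local minimum of $F$ we have, for $x,y\in\mathbb R^n$,
$$Q(x+iy)=x^\top(FF'')x+y^\top(4\gamma^2I-FF'')y.$$
If $FF''\succ4\gamma^2I$, the local minimum becomes a non-degenerate saddle of index $n$. This conversion of minima into saddles is the explanation given in [2] for the method's preference for global minima.

For $n\ge2$, Theorem 2 shows that a suitable periodic regularization makes any such point attract a full complex neighborhood. One instance is the non-global minimum in [2, Example 1]. There $n=2$, $\gamma=10^{-3}$, $F\approx0.046$, and both eigenvalues of $F''$ exceed 1.

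**Example 2.** For small $t>0$, consider
$$f(z)=\left|1+2z_1^2-\tfrac12z_2^2\right|^2+t^2|4z_1+z_2|^2+t^2|z_1|^2.$$
The origin is a non-degenerate saddle of index two, with
$$A=\operatorname{diag}(4,-1),\qquad B=t^2B_0,\qquad B_0=\begin{pmatrix}17&4\\4&1\end{pmatrix}.$$
For $P=\lambda I$, the operator (3) acts separately on real and imaginary parts, by
$$L_\lambda^{\rm re}=(B+\lambda I)^{-1}(\lambda I-A),\qquad L_\lambda^{\rm im}=(B+\lambda I)^{-1}(\lambda I+A).$$
We have $4I-A=5e_2e_2^\top$ and $I+A=5e_1e_1^\top$. Hence $L_4^{\rm re}ML_4^{\rm re}=0$ whenever $e_2^\top M(B+4I)^{-1}e_2=0$. Likewise, $L_1^{\rm im}M'L_1^{\rm im}=0$ whenever $e_1^\top M'(B+I)^{-1}e_1=0$.

Take $M=L^{\rm re}_{st^2}(L^{\rm re}_t)^2L^{\rm re}_{st^2}$ and $M'=(L^{\rm im}_{rt^2})^2$. Multiply the two scalars by $t^6$ and $t^4$, respectively, and let $t\to0$. With $J_s=\operatorname{adj}(B_0+sI)$, the limits are positive multiples of
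$$e_2^\top J_sA^3J_sAe_2=(17+s)^2-1024,\qquad e_1^\top J_rAJ_rAe_1=16\big((1+r)^2-4\big).$$
These change sign at $s=15$ and $r=1$. For small $t$, the intermediate value theorem gives nearby $s,r$ at which the two scalars vanish exactly. The scalar schedule with period
$$4,\ st^2,\ t,\ t,\ st^2,\ 4,\ 1,\ rt^2,\ rt^2,\ 1$$
then annihilates both real and imaginary parts in the linearization. It therefore makes the saddle attracting.

## 5 Conclusions

At non-degenerate critical points, the two halves of Theorem 1 extend differently to prescribed regularizers from a compact set. Attraction to minima always survives. Repulsion from a saddle is guaranteed for all schedules above $P_*$ exactly when the index is one or condition (5) holds. Under the adaptive control of LM-MNM, even a saddle of index one can attract an open set. This happens on an open set of problems and parameters, so no genericity assumption can restore almost sure avoidance.

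These are worst-case results. The stabilizing schedule in Theorem 2 depends on the saddle, and we give no bound on its period or on the condition numbers of its matrices. The open sets constructed for Theorem 3 are small. We make no claim about how often either effect occurs in applications.

## References

[1] S. Bakhurin, R. Hildebrand, M. Alkousa, A. Titov, N. Yudin. Optimization in complex spaces with the Mixed Newton Method. arXiv:2207.04265.

[2] N. Yudin, R. Hildebrand, S. Bakhurin, A. Degtyarev, A. Lisachenko, I. Kuruzov, A. Semenov, M. Alkousa. Mixed Newton Method for optimization in complex spaces. arXiv:2407.20367.

[3] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming* 176, 2019.

[4] I. Panageas, G. Piliouras, X. Wang. First-order methods almost always avoid saddle points: the case of vanishing step-sizes. arXiv:1906.07772.

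[5] A.-A. Muşat, N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782.

[6] A.-A. Muşat, N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804.

[7] H. Schaeffer, S. G. McCalla. Extending the step-size restriction for gradient descent to avoid strict saddle points. arXiv:1908.01753.

[8] D. Aeyels, J. L. Willems. Pole assignment for linear time-invariant systems by periodic memoryless output feedback. *Automatica* 28, 1992.

[9] D. F. Delchamps. Stabilizing a linear system with quantized state feedback. *IEEE Transactions on Automatic Control* 35, 1990.

[10] J. Lewowicz. Lyapunov functions and topological stability. *Journal of Differential Equations* 38, 1980.

## Appendix: Derivation of formulas (12)–(15)

**Eigenvectors.** We have $L_h\delta=\varepsilon D\delta+S\bar\delta$. At $\varepsilon=0$, this self-adjoint operator has six simple eigenvalues. The vectors $e_x=(1,0,0)$ and $e_y=(i,0,0)$ belong to $1$ and $-1$. Writing $D_{ab}=\langle e_a,De_b\rangle$, we have $D_{xx}=D_{yy}=1$ and $D_{xy}=0$. The other eigenvectors are as follows.

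| $j$ | $e_j$ | $\kappa_j$ | $D_{jx}$ | $D_{jy}$ |
|---|---|---|---|---|
| 1 | $(0,1,0)$ | $1/3$ | $3$ | $-1$ |
| 2 | $(0,i,0)$ | $-1/3$ | $1$ | $3$ |
| 3 | $(0,0,1)$ | $2/3$ | $1$ | $1$ |
| 4 | $(0,0,i)$ | $-2/3$ | $-1$ | $1$ |

The entries were chosen so that the following two sums have the same sign:
$$\sum_jD_{jx}D_{jy}\frac{2\kappa_j}{1-\kappa_j^2}=\frac3{10},\qquad \sum_jD_{jx}D_{jy}(1-\kappa_j)=\frac23.\tag{16}$$
Perturbation of simple eigenvalues gives, uniformly in $t\in[-2,2]$,
$$k_x=1+\varepsilon(1+t)+O(\varepsilon^2),\qquad k_y=-1+\varepsilon(1-t)+O(\varepsilon^2),\qquad k_j=\kappa_j+O(\varepsilon),$$
$$u_x=e_x+\varepsilon\sum_j\frac{D_{jx}}{1-\kappa_j}e_j+O(\varepsilon^2),\qquad u_y=e_y-\varepsilon\sum_j\frac{D_{jy}}{1+\kappa_j}e_j+O(\varepsilon^2),$$
and $u_j=e_j+O(\varepsilon)$. By (16), $\langle u_x,Du_y\rangle=\frac3{10}\varepsilon+O(\varepsilon^2)$.

**The middle step.** Write
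$$(B+\varepsilon D/\alpha)^{-1}=(I-\beta\varepsilon D)^{-1}=I+E,\qquad E=\beta\varepsilon D+\beta^2\varepsilon^2D^2+O(\varepsilon^3).$$
Then $L_m=L_h-EH$. From here on, entries of operators other than $D$ are taken in the basis $(u_a)$, in which $H=\operatorname{diag}(1-k_a)$.

Since $D^2$ is Hermitian and $e_y=ie_x$, we have $\langle e_x,D^2e_y\rangle=0$. Together with (16), this gives
$$E_{ab}=\beta\varepsilon D_{ab}+O(\varepsilon^2),\qquad E_{xy}=\tfrac3{10}\beta\varepsilon^2+O(\varepsilon^3),\qquad (EHE)_{xy}=\tfrac23\beta^2\varepsilon^2+O(\varepsilon^3).$$
With $p=H\delta$, the decrease of $Q$ is
$$Q(\delta)-Q(L_m\delta)=\langle p,Gp\rangle,\qquad G=I+L_h+L_hE+EL_h-EHE.$$
The entries of $G$ are therefore
$$G_{yy}=\varepsilon(1-t-2\beta)+O(\varepsilon^2),\qquad G_{xy}=-\tfrac23\beta^2\varepsilon^2+O(\varepsilon^3),$$
$$G_{jy}=-\beta\varepsilon(1-\kappa_j)D_{jy}+O(\varepsilon^2),\qquad G_{jj}=1+\kappa_j+O(\varepsilon),\qquad G_{xx}=O(1).$$
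The other off-diagonal entries are $O(\varepsilon)$. For $G_{xy}$ we used $k_x+k_y=O(\varepsilon)$.

**Choice of constants.** Put
$$c_0=\frac{16\beta^3}{15\alpha},\qquad \omega_j=\frac{2\beta D_{jy}}{1+\kappa_j},\qquad c_j=(1+\kappa_j)(1-\kappa_j)^2\omega_j^2.$$
By the intermediate value theorem, there is $t=1-2\beta+O(\varepsilon)$ for which
$$(1-k_y)^2G_{yy}=-2c_0\varepsilon^5$$
holds exactly. We fix this $t$, and (12) follows.

**The decrease of $Q$.** By homogeneity we may take $y=1$. Then
$$p_y=1-k_y=2+O(\varepsilon),\qquad p_x=-\frac{2\beta}{5\alpha}\varepsilon^3X+O(\varepsilon^4),\qquad p_j=\varepsilon(1-\kappa_j+O(\varepsilon))\omega_jU_j.$$
The contributions to $\langle p,Gp\rangle$ are
$$G_{yy}p_y^2=-2c_0\varepsilon^5,\qquad 2G_{xy}p_xp_y=c_0\varepsilon^5X+O(\varepsilon^6),$$
$$G_{jj}p_j^2+2G_{jy}p_jp_y=\varepsilon^2c_jU_j(U_j-2)+O(\varepsilon^3\|U\|).$$
All other terms are $O(\varepsilon^3\|U\|+\varepsilon^6)$. This proves (14).

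For the low step, replace $\beta$ in the definition of $E$ by $1-\alpha^{-2}=\beta+\beta/\alpha$. Then $G_{yy}=-2\beta\varepsilon/\alpha+O(\varepsilon^2)$, and every other contribution to $\langle p,Gp\rangle$ is $O(\varepsilon^2)$. This proves (13).

**The image of the middle step.** The coordinates of $L_m\delta=L_h\delta-Ep$ along $u_y$, $u_x$ and $u_j$ are, respectively,
$$-1+O(\varepsilon),\qquad \frac{\beta\varepsilon^2}5\big(X-3+O(\varepsilon+\|U\|)\big),\qquad \varepsilon\omega_j\big(\kappa_jU_j-1-\kappa_j+O(\varepsilon)\big).$$
Dividing the last two by the first gives (15).
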